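# Small Bracketing Numbers Do Not Suffice for Reliable Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

In the adversarial injection model, an online learner faces i.i.d. instances from an unknown distribution mixed with arbitrary injections, and may abstain for free on the injections. Montasser (2026) proved that a class is agnostically learnable in this model if it has small bracketing numbers and its brackets come from a class of bounded VC dimension. He asked whether the first condition implies the second.

We show that it does not, and that the first condition alone gives no learning guarantee. We construct a class whose $\varepsilon$-bracketing number is $\mathrm{poly}(1/\varepsilon)$ under every distribution, yet on which every learner incurs total error at least $(T-1)/2$ against an adaptive adversary, even with realizable labels. This is the error of random guessing, up to an additive $1/2$. The brackets of this class cannot be learned from any finite number of clean samples, and no class of finite VC dimension brackets it with a bounded number of brackets, at any scale.

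The construction also gives a class that is learnable at rate $\tilde O(\sqrt T)$ when the labels come from a fixed target in the class, but is not agnostically learnable. The main tool is secret sharing.

## 1 Introduction

Online classification of i.i.d. data is possible whenever the VC dimension is finite [17]. Adversarial data require finite Littlestone dimension [2], which fails even for thresholds. Goel, Hanneke, Moran and Shetty [9] proposed a model between the two. An adversary inserts arbitrary instances into an i.i.d. stream from a distribution $D$, and the learner may abstain. The learner pays for all misclassifications ($\mathrm{MissErr}$) and for abstentions on i.i.d. instances ($\mathrm{AbsErr}$).

The hardest version has an unknown $D$ and an adaptive adversary. Montasser [16] recently obtained the first general agnostic guarantees for it, using *brackets*. A bracket is a pair of functions $b^-\le b^+$ that sandwich a hypothesis. It gives an expert that predicts where $b^-=b^+$ and abstains elsewhere. This expert never contradicts the hypothesis, however the instance was chosen.

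Suppose that under every distribution, $N$ brackets of width $1/(2T)$ cover the class $\mathcal H$. Suppose also that these brackets can be taken from one class $\mathcal B$ of VC dimension $d_{\mathcal B}$. Then [16, Theorem 1] gives, for every $\alpha\in[0,1]$,
$$
\mathbb E[\mathrm{MissErr}-\mathrm{OPT}]\lesssim\sqrt{T^{1+\alpha}\log N}
\quad\text{and}\quad
\mathbb E[\mathrm{AbsErr}]\lesssim T^{1-\alpha}+d_{\mathcal B}\log^2T .
$$

The first assumption says that good brackets exist, and it is all that is needed when $D$ is known [16, Theorem 3]. The second is used to find them from data. For ordinary $\varepsilon$-covers no second assumption is needed, since a cover of a VC class on a large sample is also a cover for the distribution. It is natural to expect the same of brackets. Indeed, Montasser asks whether a class of VC dimension $d$ with bracketing number $(1/\varepsilon)^{O(d)}$ always attains a small bracketing number with brackets of VC dimension $\mathrm{poly}(d)$ [16, Section 7]. We study the question behind his:

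> *If a class has few brackets under every distribution, can a learner find them, or at least predict reliably without them?*

### 1.1 Our Contributions

We answer both parts negatively.

**Results.** The formal statements are in Section 3, and Table 1 compares the rates.

- Theorem 1 gives a class $\mathcal H$ with polynomial bracketing numbers on which no learner does substantially better than random guessing. The target is fixed in advance. The learner may receive any number of clean samples first, provided the adversary sees them too.
- Theorem 2 shows that the brackets of $\mathcal H$ cannot be learned from i.i.d. data, even with no adversary. Corollary 1 deduces that no bracket class of finite VC dimension attains a bounded bracketing number. This resolves Montasser's question.
- Theorem 3 gives a class $\mathcal C$, also with polynomial bracketing numbers, that is learnable in the realizable model of [9] and not in the agnostic model of [16].

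| Class | $D$ | Adversary | Labels | Excess misclassifications plus abstentions |
|---|---|---|---|---|
| $\mathcal H,\mathcal C$ | known | adaptive | agnostic | $O(\sqrt{T\log T})$, by [16] |
| $\mathcal H,\mathcal C$ | unknown | oblivious | realizable | $O(\sqrt T)$, by [3] |
| $\mathcal H$ | unknown | adaptive | realizable | at least $(T-1)/2$, Theorem 1 |
| $\mathcal C$ | unknown | adaptive | realizable | $O(\sqrt{T\log T})$, Theorem 3 |
| $\mathcal C$ | unknown | adaptive | agnostic | at least $(T-1)/2$, Theorem 3 |

*Table 1: Rates for our two classes. Both have bracketing number $\mathrm{poly}(1/\varepsilon)$ under every distribution.*

**Techniques.** Each hypothesis is described by a long string of secret shares, and each instance displays part of that string.

- The positive instances of a hypothesis display heavily overlapping parts. We show that this overlap forces small bracketing numbers.
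- All clean instances miss one common share. Their views therefore reveal nothing about the secret, however many of them are observed.

### 1.2 Related Literature

**Adversarial injections.** With realizable labels, every VC class is learnable when $D$ is known [9] or the adversary is oblivious [18, 3]. For unknown $D$ and adaptive adversaries, the known guarantees assume more structure: finite reduction dimension [18, 3], inference or certificate dimension [7], or simple brackets [16]. The lower bounds on total error in these works are of order $\sqrt T$ for a fixed VC dimension [7, 18, 3]. Our hypotheses share the root-to-leaf structure used in [7]. Polynomial bracketing numbers imply finite VC dimension, so Theorem 1 also rules out a guarantee for all VC classes, which was asked for in [18, 3].

**Bracketing.** Countable VC classes have finite bracketing numbers under each distribution [1], but these numbers cannot be bounded in terms of the VC dimension [11, 5]. Polynomial bounds are known for halfspaces and semi-algebraic classes [5, 6]. Closure under Boolean operations appears in [10, 16]. Passing from a fixed scale to all scales by iteration is also standard; compare [6].

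**Realizable and agnostic learning.** The two notions coincide for binary classes in PAC learning, in online learning [2], and in many other models [13]. Theorem 3 shows that the injection model is an exception.

**Tools.** We use the secret sharing scheme of Ito, Saito and Nishizeki [15], which has one additive share for each forbidden set of participants. Our tags (Section 5.2) are modeled on the valuation construction of Hubička, Konečný and Nešetřil [14]. The idea of an adversary who treats seen and unseen samples differently comes from adaptive data analysis [12]. In that setting, Elder [8] used codes to keep information hidden from the holder of a sample.

## 2 Preliminaries and Technical Definitions

**Problem Setup.** All domains are countable, and we identify binary functions with sets. The adversary fixes a distribution $D$, unknown to the learner. In each round $t\in[T]$:

1. The adversary picks $c_t\in\{0,1\}$. If $c_t=0$, then $x_t$ is a fresh draw from $D$, which we call *clean*. Otherwise the adversary chooses $x_t$. It then chooses a label $y_t$.
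2. The learner sees $x_t$, outputs $\hat y_t\in\{0,1,\perp\}$, and then sees $y_t$.

An *adaptive* adversary may base its choices on the history. Learners may be randomized. We write
$$
\mathrm{MissErr}=\sum_t\mathbf 1[\hat y_t=1-y_t],\qquad
\mathrm{AbsErr}=\sum_t\mathbf 1[c_t=0,\ \hat y_t=\perp],\qquad
\mathrm{OPT}=\min_{h\in\mathcal H}\sum_t\mathbf 1[h(x_t)\ne y_t].
$$

**Remark 1 (Realizability).** As in [9, 18, 7, 3], *realizable* means that $y_t=h_\star(x_t)$ for a target $h_\star$ in the class that is chosen before the interaction. This restricts the adversary more than the condition $\mathrm{OPT}=0$ used in the guarantees of [16]. Theorem 3 shows that the difference matters.

**Brackets.** A bracket is a pair of sets $b^-\subseteq b^+$. It *contains* $h$ if $b^-\subseteq h\subseteq b^+$, and its *width* is $D(b^+\setminus b^-)$.

**Definition 1 (Bracketing Numbers).** $\mathcal N_{[\,]}(\mathcal H,D,\varepsilon)$ is the least number of brackets of width at most $\varepsilon$ such that every $h\in\mathcal H$ is contained in one of them. For a class $\mathcal B$, the quantity $\mathcal N_{[\,]}(\mathcal H,\mathcal B,\varepsilon)$ is the supremum over $D$ of the same number when $b^-,b^+$ must belong to $\mathcal B$. It may be infinite.

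For a class $\mathcal G$, let $\mathrm{Dis}(\mathcal G)$ be the set of points that belong to some but not all members of $\mathcal G$. The narrowest bracket containing a nonempty $\mathcal G$ is $(\bigcap\mathcal G,\bigcup\mathcal G)$. So $\mathcal N_{[\,]}(\mathcal H,D,\varepsilon)$ is also the least number of subclasses that cover $\mathcal H$ and have $D(\mathrm{Dis})\le\varepsilon$. We call $D(\mathrm{Dis}(\mathcal G))$ the width of $\mathcal G$. For a set $E$, we write $\mathcal G|_E=\{h\cap E:h\in\mathcal G\}$.

## 3 Main Results

Our main result is that polynomial bracketing numbers do not imply learnability.

**Theorem 1.** *There are a constant $\kappa$ and a class $\mathcal H$ on a countable domain with the following properties.*

*(i) For every distribution $D$ and every $\varepsilon\in(0,1)$, $\ \mathcal N_{[\,]}(\mathcal H,D,\varepsilon)\le(2/\varepsilon)^\kappa$.*

*(ii) For every $T\ge1$ and every learner, there are a distribution $D$, a target $h_\star\in\mathcal H$ and an adaptive adversary with labels $y_t=h_\star(x_t)$ such that*
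$$\mathbb E[\mathrm{MissErr}+\mathrm{AbsErr}]\ge\frac{T-1}{2}.$$

*For any $m$, part (ii) remains true if the learner and the adversary are first shown the same $m$ labeled draws from $D$, and the learner is told $c_t$ after each round.*

The class has VC dimension at most $4\kappa$. Indeed, under the uniform distribution on $d$ shattered points, a bracket of width $1/2$ contains at most $2^{d/2}$ of the $2^d$ patterns, so $2^{d/2}\le4^\kappa$. The lower bound also applies under censored feedback, where the learner sees less.

Next we remove the adversary. Even one useful bracket around the target cannot be found from clean data, and outputting a long list of candidates does not help.

**Theorem 2.** *Let $\mathcal H$ be the class of Theorem 1. Fix $m,N\ge1$ and $\varepsilon,\delta\in(0,1)$. Consider any randomized rule that maps $m$ labeled examples to a list of at most $N$ brackets. Then there are $D$ and $h_\star\in\mathcal H$ such that, given $m$ draws from $D$ labeled by $h_\star$, the list includes a bracket of width at most $\varepsilon$ containing $h_\star$ with probability at most $\delta$.*

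**Corollary 1.** *For every class $\mathcal B$ of finite VC dimension and every $\varepsilon\in(0,1)$, we have $\mathcal N_{[\,]}(\mathcal H,\mathcal B,\varepsilon)=\infty$.*

**Remark 2.** The question in [16] is whether simple brackets can attain a *small* bracketing number, and some bound on that number is essential. Every finite class brackets itself. Likewise our class, a disjoint union of finite classes, has simple brackets if their number may depend arbitrarily on $D$. Corollary 1 excludes every distribution-independent bound, polynomial or not.

Finally, the first half of the construction separates realizable from agnostic learning.

**Theorem 3.** *There is a class $\mathcal C$ on a countable domain that satisfies (i) of Theorem 1 and has the following properties.*

*(a) Let $T\ge2$ and $\tau\ge8\ln T$. For every distribution, every fixed target in $\mathcal C$ and every adaptive adversary, Algorithm 1 (Section 7) achieves*
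$$\mathrm{MissErr}\le 3T/\tau\quad\text{and}\quad\mathbb E[\mathrm{AbsErr}]\le20\tau(1+\ln T)+2.$$

*(b) In the agnostic setting, for every $T$ and every learner, there are a distribution and an adaptive adversary such that*
$$\mathbb E[\mathrm{MissErr}-\mathrm{OPT}]+\mathbb E[\mathrm{AbsErr}]\ge\frac{T-1}2.$$
*The labels are a fixed function of the instances, and $\mathrm{OPT}=0$ in every run.*

Taking $\tau=8\ln T+\sqrt{T/\ln T}$ in (a) gives the rate in Table 1.

## 4 Overview of Our Approach

**Warmup: brackets without geometry.** Suppose that hypotheses are indexed by binary strings, and that each positive instance of $h_f$ displays some coordinates of $f$. Suppose also that each coordinate is missed by at most one positive instance of $h_f$.

Given $D$, take a longest prefix $\pi$ such that the hypotheses extending $\pi$ disagree on a region $\Delta$ of mass above $1/2$. The next bit splits these hypotheses into two subclasses of width at most $1/2$. Any other $h_f$ conflicts with $\pi$ at some coordinate. It can meet $\Delta$ only in the one instance that misses that coordinate. Singletons are easy to bracket, so a constant number of brackets have width at most $3/4$. Iterating gives a polynomial bound.

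Finding $\pi$ is another matter. If all clean instances miss a common coordinate, a sample says nothing about the sum of the coordinates. We use such sums to encode which instances are positive.

**Challenge: forcing many errors.** In the warmup, two positive instances determine the hypothesis, so the class is easy to learn. We therefore arrange the positive sets in a chain $P_1,P_2,\ldots$, where instances from $P_s$ and $P_t$ with $s<t$ determine only the part of the chain up to $P_s$.

In each round the adversary tosses a coin and either allows a clean draw or injects the next element of the chain. The injected instance relates to clean instances already seen as if it were clean itself. It relates to unseen clean instances as if they were its successors in the chain. As a result, the next injection and the next new clean draw have the same distribution given the past, but opposite labels.

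**Challenge: fixing the target.** This chain depends on the clean sample, which is enough for Theorem 3(b). For Theorem 1, the target must contain in advance the whole tree of chains that the adversary might use. A second layer of shares encodes this tree. It ensures that two hypotheses overlap in little more than one chain, so the bracketing bound survives.

## 5 Proof of Theorem 1

We first develop tools for bounding bracketing numbers. We then define the class and analyze its bracketing number and its error in turn.

### 5.1 Tools for Bounding Bracketing Numbers

Call a class *tame* if its bracketing number at scale $1/2$ is at most an absolute constant, for every $D$. The constant may not depend on any parameter used to define the class. In the next three lemmas, the constant in each conclusion depends only on the constants in the hypotheses. We will nest these lemmas a fixed number of times.

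**Lemma 1 (Closure).**

*(a) If $\mathcal N_{[\,]}(\mathcal G,D,\gamma)\le k$ for all $D$, then $\mathcal N_{[\,]}(\mathcal G,D,\gamma^j)\le k^j$ for all $D$ and $j\ge1$.*

*(b) Tameness is preserved by passing to a subclass, to $\mathcal G|_E$, or to preimages under a fixed map. If $\mathcal G$ and $\mathcal G'$ are tame, so are $\mathcal G\cup\mathcal G'$, $\{h\cap h'\}$ and $\{h\cup h'\}$, where $h\in\mathcal G$ and $h'\in\mathcal G'$.*

*(c) The intervals of a finite linear order, or of $\mathbb N$, form a tame class.*

*Proof.* (a) Given a subclass $\mathcal G'$ of width $p>0$, apply the hypothesis to $D$ conditioned on $\mathrm{Dis}(\mathcal G')$. Intersecting the resulting subclasses with $\mathcal G'$ covers it by $k$ subclasses of width at most $\gamma p$. Now induct on $j$.

(b) For preimages, use the image of $D$ under the map. For pairwise intersections and unions, cover both classes at scale $1/4$ using (a), and take all pairs of subclasses. The other claims are immediate.

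(c) Split the initial segments according to whether they contain a fixed median of $D$. Both parts have width at most $1/2$. The same holds for final segments, and (b) gives intervals. ∎

Since $(3/4)^3<1/2$, part (a) shows that a constant bound at scale $3/4$ for all $D$ implies tameness. It also shows that a tame class satisfies Theorem 1(i).

**Lemma 2 (Prefixes).** *Let $\mathcal G=\{h_f:f\in S\}$, where $S\subseteq\{0,1\}^L$. For a binary string $\pi$ of length at most $L$, put*
$$\Delta_\pi=\mathrm{Dis}\{h_f:f\in S\text{ extends }\pi\},\qquad
\mathcal O_\pi=\{h_f\cap\Delta_\pi:f\in S\text{ does not extend }\pi\}.$$
*If all the classes $\mathcal O_\pi$ are tame, then $\mathcal G$ is tame.*

*Proof.* Fix $D$. We may assume that $\mathcal G$ has width above $1/2$. Let $\pi$ be a longest string with $D(\Delta_\pi)>1/2$. Its length is less than $L$. The hypotheses extending $\pi0$ and those extending $\pi1$ form two subclasses of width at most $1/2$.

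Cover $\mathcal O_\pi$ by a constant number of subclasses of width at most $1/4$. The corresponding subclasses of $\mathcal G$ have width at most $1-D(\Delta_\pi)+1/4\le3/4$. ∎

**Lemma 3 (Envelopes).** *Let $\mathcal E$ be tame. Suppose that every $h\in\mathcal G$ is contained in a union of two members of $\mathcal E$, and that $\mathcal G|_E$ is tame for every $E\in\mathcal E$. Then $\mathcal G$ is tame.*

*Proof.* By Lemma 1(b), we may replace $\mathcal E$ by its pairwise unions, so that each $h$ lies in a single $E_h\in\mathcal E$. Fix $D$.

If some $E\in\mathcal E$ has $D(E)\ge1/2$, cover $\mathcal G|_E$ at scale $1/4$. The corresponding subclasses of $\mathcal G$ have width at most $3/4$.

Otherwise, cover $\mathcal E$ at scale $1/4$. The union of each subclass has mass at most $3/4$. Grouping the hypotheses $h$ by the subclass of $E_h$ again gives widths at most $3/4$. ∎

### 5.2 The Construction

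Fix $n\ge1$. We build finite classes $\mathcal C_n$ and $\mathcal H_n$ by applying the following operation twice.

**Attaching shares.** Let $\Omega$ be a finite set and let $(A_\lambda)_{\lambda\in\Lambda}$ be a finite family of subsets of $\Omega$. A *string* $f$ assigns to each $\lambda$ a *share* $f_\lambda\in\mathbb F_2^\ell$. For $\omega\in\Omega$, define
$$f[\omega]=\big(\omega,\ (f_\lambda)_{\lambda:\ \omega\notin A_\lambda}\big).$$
Thus $A_\lambda$ is the set of points that *miss* share $\lambda$. The new domain consists of all points $f[\omega]$, over all $f$ and $\omega$. For $S\subseteq\Omega$, write $f[S]=\{f[\omega]:\omega\in S\}$. We use two facts.

- **(S1)** If $f[\omega]=f'[\omega]$ and $f_\lambda\ne f'_\lambda$, then $\omega\in A_\lambda$.
- **(S2)** If some shares are uniformly random subject to a prescribed sum, then after deleting any one of them, the rest are independent and uniform.

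**Tags.** Let $K=n^2$. Let $U$ be the set of words of length less than $n$ over the alphabet $[K]\cup\{+\}$, including the empty word. Put $M=K+|U|$.

A *tag* is a pair $a=(r,\theta)$, with a *name* $r\in[M]$ and a *table* $\theta:[M]\to\mathbb Z_{2n+2}$. The *link* from $a=(r,\theta)$ to $a'=(r',\theta')$ is
$$e(a,a')=\theta(r')-\theta'(r)\in\mathbb Z_{2n+2}.$$
So $e(a,a)=0$ and $e(a',a)=-e(a,a')$. The possible values are $0,\pm1,\ldots,\pm n$ and $\star=n+1=-\star$, and these are distinct.

**First layer.** Let $\Omega$ be the set of tags, and encode the tags as distinct nonzero vectors of $\mathbb F_2^\ell$. There is one share $(t,I)$ for every $t\in[n]$ and every set $I$ of tags such that
$$e(a,a')\notin\{t,t+1,\ldots,n\}\quad\text{for all }a,a'\in I.\tag{1}$$
This share has *level* $t$, and $A_{(t,I)}=I$. Let $\mathcal V_n$ be the resulting domain. The *fiber* $V_a\subseteq\mathcal V_n$ is the set of points with tag $a$.

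For a tag $a$, a string $f$ and $0\le t\le n$, define the *cylinder*
$$Q(a,f,t)=\{g[a]:g\text{ agrees with }f\text{ on all shares of level at most }t\}.$$
Fibers and singletons are cylinders, and any two cylinders are nested or disjoint. Order $\mathcal V_n$ first by tag and then lexicographically by the displayed shares, with lower levels first. Every cylinder is an interval in this order.

Let $\sigma_t(f)$ be the sum of the level-$t$ shares of $f$. Call $f$ *admissible* if, for some $0\le k\le n$, we have $\sigma_t(f)=0$ for $t>k$, and the sums $a_t=\sigma_t(f)$ for $t\le k$ are tags with
$$e(a_s,a_t)=s\qquad(1\le s<t\le k).\tag{2}$$
These tags are distinct. For admissible $f$, put $P_t(f)=Q(a_t,f,t)$ for $t\le k$, and $P_t(f)=\emptyset$ for $t>k$. Define
$$C_f=P_1(f)\cup\cdots\cup P_n(f),\qquad\mathcal C_n=\{C_f:f\text{ admissible}\}.$$
Note that $\emptyset\in\mathcal C_n$.

**Second layer.** Let $\mathcal W$ be the family of all $W\subseteq\mathcal V_n$ with the following properties.

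- **(W1)** Distinct tags occurring in $W$ have a nonzero link.
- **(W2)** For each $C\in\mathcal C_n$ there is $C'\in\mathcal C_n$ with $W\cap C=C'\cap C$.
- **(W3)** For each tag $a$, the set $W\cap V_a$ is a cylinder or is empty.

Attach shares to $\Omega=\mathcal V_n$, long enough to encode the members of $\mathcal W$ as distinct vectors. There is one share $(C,J)$ for every $C\in\mathcal C_n$ and every set $J$ of tags whose pairwise links are all $0$. It is missed by
$$A_{(C,J)}=C\cup\bigcup_{a\in J}V_a .$$
Let $\mathcal X_n$ be the resulting domain. We write second-layer strings as $F$. If the shares of $F$ sum to the code of some $W\in\mathcal W$, put $h_F=F[W]$. The class $\mathcal H_n$ consists of these sets. For $S\subseteq\mathcal V_n$, let $\widehat S\subseteq\mathcal X_n$ be its preimage under the projection $F[v]\mapsto v$.

Finally, let $\mathcal C=\bigcup_n\mathcal C_n$ on the disjoint union of the $\mathcal V_n$, and let $\mathcal H=\bigcup_n\mathcal H_n$ on the disjoint union of the $\mathcal X_n$.

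### 5.3 Bracketing Number Analysis

Two members of $\mathcal C_n$ overlap in a common initial part and at most one further fiber.

**Lemma 4.** *Let $f,f'$ be admissible strings that agree on all levels below $t$ and differ at share $(t,I)$. Let $a_1,\ldots,a_k$ be the tags of $f$. Then $P_s(f)=P_s(f')$ for $s<t$. Every other point of $C_f\cap C_{f'}$ has its tag in $I\cap\{a_t,\ldots,a_k\}$, and this set has at most one element.*

*Proof.* The set $P_s(f)$ depends only on levels at most $s$, which gives the first claim. Any other common point lies in $P_j(f)\cap P_{j'}(f')$ for some $j,j'\ge t$. It equals both $g[a_j]$ and $g'[a_j]$, where $g$ and $g'$ agree at level $t$ with $f$ and $f'$ respectively. By (S1), $a_j\in I$. By (1) and (2), $I$ cannot contain two of $a_t,\ldots,a_k$. ∎

**Lemma 5.** *The class $\mathcal C_n$ is tame.*

*Proof.* Write the admissible strings in binary, with lower levels first, and apply Lemma 2. Suppose that $f$ first conflicts with $\pi$ inside share $(t,I)$. Lemma 4 applies, with this same share, to $f$ and every admissible $f'$ extending $\pi$.

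The sets $P_s(f)$ with $s<t$ lie in every such $C_{f'}$, so they avoid $\Delta_\pi$. Every point of $\Delta_\pi$ lies in some such $C_{f'}$. Hence $C_f\cap\Delta_\pi$ is empty or equals $P_j(f)\cap\Delta_\pi$ for a single $j$. So $\mathcal O_\pi$ consists of intervals intersected with the fixed set $\Delta_\pi$, and it is tame by Lemma 1. ∎

For the second layer, we work above one fiber, then above one member of $\mathcal C_n$, and then globally. In Lemmas 6 and 7, $F$ ranges over all second-layer strings.

**Lemma 6.** *For every tag $a$, the class $\{F[V_a]\}_F$ is tame.*

*Proof.* Each set $A_\lambda\cap V_a$ is a cylinder or is empty, so it is an interval. For $v\in V_a$, let $L(v)$ be the set of $\lambda$ for which all elements of this interval are less than $v$. Define $R(v)$ in the same way with "greater than". The shares displayed above $v$ are exactly those in $L(v)\cup R(v)$.

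The sets $L(v)$ are nested. Order the shares so that each $L(v)$ is an initial segment, and order the strings lexicographically. For a point $x\in\mathcal X_n$ above $v$, the strings that agree with $x$ on $L(v)$ form an interval $[\mathrm{lo}(x),\mathrm{hi}(x)]$. So the points of $\widehat{V_a}$ that agree with a given $F$ on their $L$-shares form the set
$$\{x:\mathrm{lo}(x)\le F\}\cap\{x:\mathrm{hi}(x)\ge F\}.$$
As $F$ varies, each of these two sets ranges over preimages of intervals under a fixed map. The same argument, with another order, applies to the $R$-shares. Thus $F[V_a]$ is an intersection of four sets from tame classes. ∎

**Lemma 7.** *For every $C\in\mathcal C_n$, the class $\{F[C]\}_F$ is tame.*

*Proof.* Write $C=C_f$ and $P_{\le j}=P_1(f)\cup\cdots\cup P_j(f)$. For a share $\lambda=(C',J)$, let $j(\lambda)$ be the largest $j\in\{0,\ldots,n\}$ with $P_{\le j}\subseteq A_\lambda$. We claim that
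$$(C\cap A_\lambda)\setminus P_{\le j(\lambda)}\quad\text{lies in at most two fibers.}\tag{3}$$
If $C'=C$, this set is empty. Otherwise, apply Lemma 4 at the first level $t$ where strings defining $C$ and $C'$ differ. It gives $j(\lambda)\ge t-1$, and it shows that $C'$ contributes at most one fiber. By (2), $J$ contains at most one tag of $C$. This proves (3).

Order the shares by nondecreasing $j(\lambda)$ and apply Lemma 2. Suppose that $F$ first conflicts with $\pi$ inside share $\lambda$, and let $F[v]\in F[C]\cap\Delta_\pi$. There are strings $F',F''$ extending $\pi$ with
$$F[v]=F'[v]\ne F''[v].$$
The equality and (S1) give $v\in A_\lambda$. The inequality gives a share $\lambda'$ with $v\notin A_{\lambda'}$ at which $F'$ and $F''$ differ. Both strings extend $\pi$, so $\lambda'$ does not precede $\lambda$. Therefore $P_{\le j(\lambda)}\subseteq P_{\le j(\lambda')}\subseteq A_{\lambda'}$, and $v\notin P_{\le j(\lambda)}$.

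By (3), each member of $\mathcal O_\pi$ lies in the union of two sets $\widehat{V_a}$. These sets form a tame class by Lemma 1. The restriction of $\mathcal O_\pi$ to any one of them is tame by Lemmas 6 and 1(b). Lemma 3 shows that $\mathcal O_\pi$ is tame, as Lemma 2 requires. ∎

**Lemma 8.** *The classes $\mathcal H_n$, $\mathcal H$ and $\mathcal C$ are tame.*

*Proof.* Let $\mathcal E$ consist of all sets $\widehat C$ with $C\in\mathcal C_n$ and all sets $\widehat{V_a}$. It is tame by Lemmas 5 and 1. By (W2) and (W3),
$$h_F\cap\widehat C=F[C]\cap\widehat{C'}\qquad\text{and}\qquad h_F\cap\widehat{V_a}=F[V_a]\cap\widehat Q,$$
where $C'\in\mathcal C_n$ and $Q$ is an interval. So Lemmas 5–7 show that $\mathcal H_n|_E$ is tame for every $E\in\mathcal E$.

Apply Lemma 2 to $\mathcal H_n$, with any order on the shares. Let $h_F=F[W]$, and suppose that $F$ conflicts with $\pi$ inside share $(C,J)$. If $F[v]\in h_F\cap\Delta_\pi$, then $F[v]=F'[v]$ for some $F'$ extending $\pi$. By (S1), $v\in W\cap A_{(C,J)}$. By (W1), at most one tag of $W$ lies in $J$. Hence $h_F\cap\Delta_\pi\subseteq\widehat C\cup\widehat{V_a}$ for some tag $a$. By Lemma 3, $\mathcal O_\pi$ is tame, and so is $\mathcal H_n$.

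None of the constants depend on $n$. The finite sets $\mathcal X_n$ are intervals in a suitable enumeration of their disjoint union. Lemma 3 with $\mathcal E=\{\mathcal X_n\}_n$ now shows that $\mathcal H$ is tame. The same argument applies to $\mathcal C$. ∎

### 5.4 Error Analysis

We define a random instance of the learning problem, on both $\mathcal V_n$ and $\mathcal X_n$.

**Roles.** There are $K$ clean roles $z_1,\ldots,z_K$ and one injected role $w_u$ for each word $u\in U$. A word records a history: the letter $i$ stands for a clean draw of role $z_i$, and $+$ stands for an injection.

A word $u'$ is an *ancestor* of $u$ if $u'$ followed by $+$ is a prefix of $u$. The *depth* $d(u)\le n$ is one plus the number of ancestors of $u$. We list the ancestors by length, followed by $u$ itself, as $u_1,\ldots,u_{d(u)}=u$. Then $d(u_t)=t$.

Prescribe links between distinct roles as follows, and extend them by antisymmetry.

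| From | To | Prescribed link |
|---|---|---|
| $z_i$ | $z_j$ | $0$ |
| $w_u$ | $z_i$, where $i$ occurs in $u$ | $0$ |
| $w_u$ | $z_i$, where $i$ does not occur in $u$ | $d(u)$ |
| $w_u$ | $w_{u'}$, where $u$ is an ancestor of $u'$ | $d(u)$ |
| $w_u$ | $w_{u'}$, where neither word is an ancestor of the other | $\star$ |

**Random tags.** Give the $M$ roles distinct names uniformly at random. Then choose their tables uniformly subject to the prescribed links. Let $a(\rho)$ be the tag of role $\rho$. This assignment has the following property.

- **(T)** The tags of any tuple of distinct roles are uniformly distributed over all tuples of tags with distinct names and the prescribed links.

To see this, fix the names. The equation for a pair of roles involves one entry from each of their two tables, and these entries appear in no other equation. So the equations can be satisfied. If one of the two roles is deleted, the remaining entry is uniform and independent of all other remaining entries.

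**Random shares.** Let $g$ be a uniform first-layer string, independent of the tags. For $u\in U$ and $t\le d(u)$, the set
$$I_t(u)=\{a(z_1),\ldots,a(z_K)\}\cup\{a(w_{u_1}),\ldots,a(w_{u_{t-1}})\}$$
satisfies (1), since its links lie in $\{0,\pm1,\ldots,\pm(t-1)\}$. Obtain $f_u$ from $g$ by changing the single share $(t,I_t(u))$, for each $t\le d(u)$, so that $\sigma_t(f_u)=a(w_{u_t})$. The change at level $t$ depends on $u$ only through $u_t$. Given the tags, $f_u$ is uniform subject to these $d(u)$ sums.

Define points of $\mathcal V_n$ by $v(z_i)=g[a(z_i)]$ and $v(w_u)=f_u[a(w_u)]$. The share changed at level $t$ is missed by the clean roles and by the roles $w_{u_s}$ with $s<t$. Therefore
$$v(\rho)=f_u[a(\rho)]\quad\text{for all }\rho\in\{z_1,\ldots,z_K,w_{u_1},\ldots,w_{u_{d(u)}}\}.\tag{4}$$

Put
$$Q_u=Q(a(w_u),f_u,d(u)),\qquad C_u=Q_{u_1}\cup\cdots\cup Q_{u_{d(u)}},\qquad W=\bigcup_{u\in U}Q_u.$$
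Setting the shares of $f_u$ above level $d(u)$ to zero gives an admissible string that defines $C_u$. So $C_u\in\mathcal C_n$. We have $v(w_u)\in Q_u$. We also have $v(z_i)\notin W$, because distinct roles have distinct tags.

The set $W$ satisfies (W1) and (W3) by construction. For (W2), fix $C\in\mathcal C_n$. No two tags of $C$ have link $\star$. So among the words $u$ for which $a(w_u)$ is a tag of $C$, all others are ancestors of the longest one. For that longest word, $W\cap C=C_u\cap C$. If there is no such word, take $C'=\emptyset$. Thus $W\in\mathcal W$.

Finally, given the tags and $g$, draw $F$ uniformly among the second-layer strings whose sum encodes $W$. Put $x(\rho)=F[v(\rho)]$ and $h_\star=F[W]\in\mathcal H_n$. Every $x(w_u)$ has label $1$, and every $x(z_i)$ has label $0$.

For a word $u$, let $\mathrm{Seen}(u)$ list the roles $z_i$ with $i$ in $u$, and the roles $w_{u'}$ with $u'$ an ancestor of $u$. The next lemma is the key step.

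**Lemma 9 (Indistinguishability).** *Fix $u\in U$, and let $\rho$ be either $w_u$ or a role $z_i$ with $i$ not in $u$. The joint distribution of the points $v(\cdot)$ of the roles $(\mathrm{Seen}(u),\rho)$ does not depend on the choice of $\rho$. The same holds for the points $x(\cdot)$.*

*Proof.* Let $d=d(u)$. For every choice of $\rho$, its link to each seen clean role is $0$, and the link from $w_{u_s}$ to $\rho$ is $s$ for $s<d$. By (T), the distribution of the tuple of tags does not depend on $\rho$.

Let $I$ be the set of these tags. Its links lie in $\{0,\pm1,\ldots,\pm(d-1)\}$, so $(d,I)$ is a share, and every tag in the tuple misses it. Condition on the tags of all roles. By (4), the points in the tuple are all read from $f_u$. By (S2), their distribution is unchanged if we drop the constraint on $\sigma_d(f_u)$. The remaining constraints are $\sigma_t(f_u)=a(w_{u_t})$ for $t<d$, and these involve only tags of seen roles. So the points $v(\cdot)$ are generated from the tuple of tags by the same random procedure for every $\rho$.

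For the second layer, condition on the tags and on $g$. Every point $v(\cdot)$ in the tuple misses the share $(C_u,\{a(z_1),\ldots,a(z_K)\})$. By (S2), we may replace $F$ by an independent uniform string. The claim for $x(\cdot)$ then follows from the claim for $v(\cdot)$. ∎

**The adversary.** Given $T$ and $m$, take $n=T+m$. Let $D$ be uniform on $x(z_1),\ldots,x(z_K)$. The adversary maintains the word $u$ recording the history, starting with the $m$ preliminary draws. In each round it tosses a fair coin, and either allows a clean draw or injects $x(w_u)$. Labels are given by $h_\star$. At the start of round $t$, the word has length $m+t-1<n$, so $w_u$ is defined.

We call this the *game on $\mathcal X_n$*. The *game on $\mathcal V_n$* uses the points $v(\cdot)$ and the labeling $W$ instead.

**Lemma 10 (Total Error).** *In both games, every learner has $\mathbb E[\mathrm{MissErr}+\mathrm{AbsErr}]\ge(T-1)/2$, where the expectation includes the random instance. This holds even if the learner is told $u$ before each round.*

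*Proof.* The coins and the indices of the clean draws are independent of the tags and strings. Fix a round and condition on $u$. The learner's past observations are determined by $u$ and the points of $\mathrm{Seen}(u)$. By Lemma 9, it outputs $0$ with the same probability $p$ whether the current role is $w_u$ or any unseen $z_i$.

The role is $w_u$ with probability $1/2$, and then the output $0$ is an error. The role is an unseen $z_i$ with probability at least $\frac12(1-n/K)=\frac12(1-1/n)$, and then both other outputs are errors. So the expected error in this round is at least
$$\frac p2+\frac{1-p}2\Big(1-\frac1n\Big)\ge\frac12\Big(1-\frac1n\Big).$$
Sum over the $T\le n$ rounds. ∎

*Proof of Theorem 1.* Part (i) follows from Lemmas 8 and 1(a). For part (ii), apply Lemma 10 to the game on $\mathcal X_n$. Then fix an outcome of the tags and strings for which the conditional expected error is at least $(T-1)/2$. This fixes $D$ and $h_\star$ before any clean instance is drawn. ∎

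## 6 Learning Brackets from Clean Samples

A list containing one useful bracket would let a learner beat the constant $1/2$ in Lemma 10.

*Proof of Theorem 2.* Suppose that a rule succeeds with probability greater than $\delta$ for every $D$ and $h_\star$. Choose $T>(2N+1)/(\delta(1-\varepsilon))$, and consider the game on $\mathcal X_{T+m}$.

The learner applies the rule to the $m$ preliminary examples. It predicts $0$ if $x_t\notin b^+$ for some bracket on its list, and abstains otherwise. After a mistake, it removes every bracket with $x_t\notin b^+$. Thus $\mathrm{MissErr}\le N$.

Suppose the rule succeeds, with bracket $b$. This bracket is never removed, since $h_\star\subseteq b^+$. Also $D(b^-)\le D(h_\star)=0$, so $D(b^+)\le\varepsilon$. The learner then abstains only inside $b^+$. Each round is clean with probability $1/2$, independently of the list, so
$$\mathbb E[\mathrm{MissErr}+\mathrm{AbsErr}]\le N+\frac T2\big(1-\delta(1-\varepsilon)\big)<\frac{T-1}2 .$$
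This contradicts Lemma 10. ∎

*Proof of Corollary 1.* Suppose that $\mathcal N_{[\,]}(\mathcal H,\mathcal B,\varepsilon)=N<\infty$. Given $m$ samples, output at most $N$ brackets from $\mathcal B$ that cover $\mathcal H$ and have width at most $\varepsilon$ under the empirical distribution.

The class $\{b'\setminus b:b,b'\in\mathcal B\}$ has finite VC dimension [4]. By uniform convergence [17], there is an $m$ such that for every $D$, with probability at least $1/2$, every set in this class has empirical mass within $(1-\varepsilon)/2$ of its true mass. On this event, all the output brackets have width at most $(1+\varepsilon)/2<1$, and one of them contains $h_\star$. This contradicts Theorem 2. ∎

## 7 Separating Realizable from Agnostic Learning

The bracketing bound for $\mathcal C$ follows from Lemmas 8 and 1(a). It remains to prove parts (a) and (b) of Theorem 3.

*Proof of Theorem 3(b).* Use the game on $\mathcal V_T$ with $m=0$. If $v(w_u)$ is the last injection, then every injected point lies in $C_u\in\mathcal C$, and no clean point does. If there is no injection, the empty hypothesis is consistent. So $\mathrm{OPT}=0$ in every run. Apply Lemma 10 and fix the random instance as before. ∎

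For part (a), fix a target $C_f\in\mathcal C_n$ with tags $a_1,\ldots,a_k$, and write $P_j=P_j(f)$. Let $a(x)$ denote the tag of a point $x$. Let $R_0$ be the whole domain, and for $1\le s\le k$ let
$$R_s=\{x\in\mathcal V_n:e(a_j,a(x))=j\text{ for all }j\le s\}.$$
These sets decrease with $s$. We have $P_j\subseteq R_s$ for $j>s$, and $P_j\cap R_s=\emptyset$ for $j\le s$. Because the target is fixed, the sets $R_s$ do not depend on the clean sample. This is the property that fails in the agnostic setting.

**What the learner knows.** Among the tags $a_j$ seen on positive examples, let $a^*$ be the one with the largest index, if there is one. Let $s$ be the second largest index, with $s=0$ if fewer than two such tags have been seen. By (2), the links reveal $a^*$ and $s$.

When $s\ge1$, condition (1) shows that no share of level at most $s$ is missed by both $a_s$ and $a^*$. So the learner can read all these shares of $f$ from its positive examples. It therefore knows $P_1,\ldots,P_s$ and $R_s$.

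Let $Q^*$ be the smallest cylinder containing the positive examples seen with tag $a^*$. For $x\in V_{a^*}$, let $Q(x)$ be the smallest cylinder containing $Q^*\cup\{x\}$.

For a point $x\in\mathcal V_{n'}$, let $\mathrm{Ex}(x)$ be the complement, in the whole domain, of $\{x'\in\mathcal V_{n'}:e(a(x),a(x'))\in[n']\}$. It consists of points that cannot follow $x$ in a chain. By antisymmetry, any two points $x,x'$ satisfy
$$x'\in\mathrm{Ex}(x)\quad\text{or}\quad x\in\mathrm{Ex}(x').\tag{5}$$

Following the principle of [9, 7], the algorithm risks a prediction only when a mistake would make progress on many past instances. Past instances are counted with multiplicity.

> **Algorithm 1** (realizable learner for $\mathcal C$, with threshold $\tau$). On receiving $x$, use the first case that applies.
>
> 1. If $x\notin R_s$, predict $\mathbf 1[x\in P_1\cup\cdots\cup P_s]$.
> 2. If $a(x)=a^*$, predict $1$ when $x\in Q^*$. When $x\notin Q^*$, predict $0$ if $Q(x)\setminus Q^*$ contains at least $\tau$ past instances, and abstain otherwise.
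> 3. In all other cases, predict $0$ if $\mathrm{Ex}(x)\cap R_s$ contains at least $\tau$ past instances, and abstain otherwise.
>
> After seeing the label, update $s$, $a^*$ and $Q^*$.

*Proof of Theorem 3(a).* **Misclassification error.** Case 1 never errs. Neither does a prediction of $1$ in case 2, because $Q^*$ lies in the target.

Any other mistake in case 2 enlarges $Q^*$ to include at least $\tau$ more past instances. The set $Q^*$ only grows while $a^*$ is unchanged, and $a^*$ never returns to an earlier value. So each past instance is added at most once, and case 2 causes at most $T/\tau$ mistakes.

A mistake in case 3 occurs on some $x\in P_j$ whose tag has not been seen on a positive example. Charge it to the past instances in $\mathrm{Ex}(x)\cap R_s$. These all lie outside $R_j$. If an instance is charged twice, by mistakes with indices $j\ne j'$, then from that time on $s\ge\min(j,j')$. The instance is then outside $R_s$ and is never charged again. So case 3 causes at most $2T/\tau$ mistakes.

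**Abstention error.** Generate the clean draws $Z_1,Z_2,\ldots$ in advance and reveal them as needed. Fix $1\le j<T$. We bound the probability that $Z_{j+1}$ is presented and the learner abstains on it. Given the history before it is presented, $Z_{j+1}$ has distribution $D$. We use the Chernoff bound: a binomial variable with mean at least $2\tau$ is below $\tau$ with probability at most $e^{-\tau/4}\le T^{-2}$.

*Case 2.* Enumerate the domain so that all cylinders are intervals. We claim that, except with probability $jT^{-2}$, every interval containing fewer than $\tau$ of $Z_1,\ldots,Z_j$ has mass at most $8\tau/j$. This is trivial for $j<2\tau$. Otherwise, generate the draws from uniform variables on $[0,1]$ by the inverse distribution function. Split $[0,1]$ into $q=\lfloor j/(2\tau)\rfloor$ equal parts. Except with probability $jT^{-2}$, each part receives at least $\tau$ variables. An interval containing no whole part has length at most $2/q\le8\tau/j$, which proves the claim.

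The cylinders $Q(x)$ are nested. So the points on which case 2 would abstain lie in a single set $Q\setminus Q^*$ that contains fewer than $\tau$ past instances. This set is a union of two intervals. Hence case 2 contributes probability at most $16\tau/j+jT^{-2}$.

*Case 3.* For each $s$, let
$$L_s=\{x\in R_s:D(\mathrm{Ex}(x)\cap R_s)<2\tau/j\}.$$
For independent $X,X'\sim D$, property (5) gives
$$D(L_s)^2\le2\,\mathbb P\big(X\in L_s,\ X'\in\mathrm{Ex}(X)\cap R_s\big)\le D(L_s)\cdot\frac{4\tau}j.$$
So $D(L_s)\le4\tau/j$. The current value of $s$ is determined before $Z_{j+1}$ is revealed. Therefore $Z_{j+1}$ falls in $L_s$ with probability at most $4\tau/j$.

For each $x$, let $G(x)$ be the smallest of the nested sets $\mathrm{Ex}(x)\cap R_s$, $0\le s\le k$, that has mass at least $2\tau/j$, if there is one. This set depends only on $x$, $j$, $D$ and the target. If case 3 abstains on $Z_{j+1}\in R_s\setminus L_s$, then $G(Z_{j+1})$ exists and contains fewer than $\tau$ of $Z_1,\ldots,Z_j$. Conditioning on $Z_{j+1}$, this event has probability at most $T^{-2}$.

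The two cases together contribute at most $20\tau/j+1/T$. Summing over $j$ and adding $1$ for the first clean draw gives $\mathbb E[\mathrm{AbsErr}]\le20\tau(1+\ln T)+2$. ∎

## 8 Discussion

Polynomial bracketing numbers suffice for reliable abstention when the distribution is known. When it is unknown, they guarantee neither that brackets can be found nor that any other method works. The assumption on the bracket class in [16] therefore cannot be dropped. We close with three questions.

**Learnable versus simple brackets.** A bounded number of brackets of bounded VC dimension can be learned from samples. Does the converse hold? That is, if some rule learns a bounded list of narrow brackets covering a class, can such brackets be chosen from a class of finite VC dimension?

**Smaller examples.** We have not optimized $\kappa$, and $|\mathcal X_n|$ is a tower of exponentials of fixed height in $n$. It would be useful to know how large $d_{\mathcal B}$ can be forced to be on a domain of a given size.

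**When realizable implies agnostic.** Theorem 3 rules out a general reduction from agnostic learning to learning with a fixed target. Which conditions on a class restore such a reduction?
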